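\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{insight}{Insight}
\newtheorem{openquestion}{Open Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hor}{\mathcal{H}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\Xe}{X_{\mathrm{emp}}}
\newcommand{\AAT}{\mathcal{T}_{AAT}}
\newcommand{\Tc}{T_{\mathrm{crit}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{\bf The G-Entropy Jump without Geometric Collapse:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
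\maketitle
\tableofcontents

\begin{abstract}
What happens when a learning system keeps receiving data that its features
cannot explain? Cheng, Niu, Tong and Yau argue that the accumulated error
reaches a curvature threshold, that the Fisher matrix then collapses, and that
the collapse forces a \textbf{Gauge Symmetry Break (GSB)}. Their main theorem
says that the break creates a new orthogonal axis and raises the
\textbf{Structural G-Entropy} by exactly $1$.

We prove this theorem from one orthogonal projection and a continuity
estimate. The proof uses no connections, curvature, Jacobi fields, determinants
or matrix inverses, and it applies at any time when the error is non-zero.

We do not prove the further claim that a collapse forces the break, because
that claim is false. We give a Gaussian learner that passes every threshold
with a constant Fisher matrix. As a replacement, we show that if the threshold
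is imposed as a cap on the accumulated error, and the data velocity is
right-continuous, then both the break and its direction are forced.
\end{abstract}

\section{Introduction: What the Entropy Jump Requires}

\subsection{Learning with Too Few Features}

A model with finitely many active features can follow only part of the change
that the data call for. Statistically Meaningful Geometry (SMG)
\cite{SMG,GSB} calls this part horizontal and the remainder $X^\perp$ vertical.
The time integral of $\|X^\perp\|_g^2$ is the \emph{Active Acausal Tension}.
In \cite{GSB}, Cheng, Niu, Tong and Yau make three assertions about a system
whose remainder stays bounded away from zero.
\begin{enumerate}
\item \textbf{Threshold.} The tension reaches $\Tc=\pi^2/K_{\max}$ at a finite
time $T^*$, where $K_{\max}$ is a curvature bound (a consequence of their
Theorem 5).
\item \textbf{Collapse.} As $t\to T^*$, the vertical metric $g_V$ and the
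structural Fisher matrix $G_f$ become singular, and this forces a break (their
Theorem 7 and Lemma 7).
\item \textbf{Crystallization and jump.} The break turns $X^\perp(T^*)$ into a
centered unit axis orthogonal to the old ones, the Fisher matrix becomes
$G_f\oplus1$, and the G-entropy jumps by $1$ (their Theorems 8--10).
\end{enumerate}
We take the third assertion as the main theorem, since the other two are
developed in order to reach it. We prove the first and third in full and
disprove the second. In particular, the conjunction of all three, which is what
the abstract of \cite{GSB} announces, has no proof.

\subsection{Earlier Work and the Nature of the Simplification}

The only earlier argument for the jump that we know is the one in \cite{GSB}.
It passes through a deformed Ehresmann connection, the Jacobi equation, Sturm
comparison, two volume lemmas and the adjugate formula. It then normalizes
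$X^\perp(T^*)$ and computes a trace. That last step is a Gram--Schmidt step,
and its use here is due to those authors. We keep it and show that none of the
preceding geometry is needed. We also prove that the one-sided limits defining
the jump exist, which is taken for granted there.

The orthogonal splitting and the trace formula for G-entropy come from Cheng
and Tong \cite{CT}. The manifold is that of Pistone and Sempi \cite{PS}.
Continuity of moments on it is standard, and we include a direct proof.
Brigo, Hanzon and Le Gland \cite{BHL} used the Fisher projection residual to
measure the local error of a filter. Della Pietra, Della Pietra and Lafferty
\cite{DDL} enlarged exponential families one feature at a time. The description
of $\Tc$ as a capacity appears in \cite{GSB} and in its sequel \cite{Filter},
which chooses the new axis spectrally in order to dissipate the tension. We
borrow that description as the hypothesis of Theorem~\ref{thm:forced}.

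\subsection{Contributions and Paper Structure}

\begin{itemize}
\item \textbf{Section 2} fixes the setting and proves that covariances vary
continuously (Lemma~\ref{lem:cont}).
\item \textbf{Section 3} locates the critical time (Lemma~\ref{lem:time}) and
gives the counterexample to collapse (Theorem~\ref{thm:counter}).
\item \textbf{Section 4} proves the main theorem (Theorem~\ref{thm:main}),
using only the two lemmas. It then gives a condition under which the break is
forced (Theorem~\ref{thm:forced}).
\item \textbf{Section 5} states the question that remains.
\end{itemize}

\section{Foundational Architecture: The Variables and Their Continuity}

\subsection{The Orlicz Manifold}

Densities are strictly positive with respect to a fixed measure on a sample
space $\Omega$, and functions that agree almost everywhere are identified. For
a density $f$, the Orlicz space $L^\Phi(f)$ consists of the functions with
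finite norm
\[
\|u\|_{\Phi,f}=\inf\{r>0:\ \E_f\cosh(u/r)\le2\}.
\]
Such functions have moments of every order, since $|y|^k\le2\,k!\cosh y$. The
tangent space and the Fisher metric of the Orlicz manifold $\M$ are
\[
T_f\M=\{u\in L^\Phi(f):\E_fu=0\},\qquad g(u,v)=\E_f[uv].
\]
By the definition of the charts of $\M$ \cite{PS}, a path $(f_t)$ is continuous
at $T$ when, for $f=f_T$ and $t$ near $T$,
\begin{equation}\label{eq:chart}
f_t=\frac{e^{u_t}}{\E_fe^{u_t}}\,f,\qquad u_t\in T_f\M,\qquad
\lim_{t\to T}\|u_t\|_{\Phi,f}=0.
\end{equation}

\subsection{The Empirical Velocity and Its Projection Deficit}

We use the following objects from \cite{GSB}.
\begin{enumerate}
\item \textbf{The model} is a continuous path $(f_t)_{t\ge0}$ in $\M$.
Continuity across the break is also assumed in the proof of
\cite[Theorem 9]{GSB}.
\item \textbf{The empirical velocity}, for the smoothed data density $p_t$, is
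\[
\Xe(t)=\ln(p_t/f_t)-\E_{f_t}\ln(p_t/f_t).
\]
As in \cite{GSB}, it is taken to belong to $T_{f_t}\M$.
\item \textbf{The scores} are fixed functions $s_1,\dots,s_d\in L^\Phi(f_t)$.
They define the horizontal space and the structural Fisher matrix:
\[
\Hor_t=\spn\{s_i-\E_{f_t}s_i:1\le i\le d\},\qquad
[G_f(t)]_{ij}=\Cov_{f_t}(s_i,s_j).
\]
The vertical space $\Ver_t$ is the orthogonal complement of $\Hor_t$ in
$T_{f_t}\M$.
\item \textbf{The horizontal lift} $X^H(t)$ is the orthogonal projection of
$\Xe(t)$ onto the finite-dimensional space $\Hor_t$. The \textbf{deficit} is
$X^\perp(t)=\Xe(t)-X^H(t)\in\Ver_t$.
\end{enumerate}
In \cite{GSB} the coefficients of $X^H$ are defined by $G_f\mathbf w=\mathbf v$,
where $v^i=\E_{f_t}[\Xe(t)s_i]$. These are the normal equations of the
projection, so the two definitions agree.

\begin{lemma}[Continuity of Covariances]\label{lem:cont}
If $a,b\in L^\Phi(f_T)$, then $\Cov_{f_t}(a,b)$ is finite for $t$ near $T$ and
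tends to $\Cov_{f_T}(a,b)$ as $t\to T$.
\end{lemma}

\begin{proof}
Put $f=f_T$ and suppose $\|u\|_{\Phi,f}<r\le\frac12$, so that
$\E_fe^{|u|/r}\le4$. By convexity of the exponential,
\[
|e^u-1|\le e^{|u|}-1\le2r\,e^{|u|/(2r)},
\qquad\text{hence}\qquad \|e^u-1\|_{L^2(f)}\le4r.
\]
Thus $e^{u_t}\to1$ in $L^2(f)$ in \eqref{eq:chart}. It follows that
$\E_fe^{u_t}\to1$ and $f_t/f\to1$ in $L^2(f)$. By Cauchy--Schwarz,
$\E_{f_t}h\to\E_fh$ for every $h\in L^2(f)$. Take $h=a$, $b$ and $ab$.
\end{proof}

\section{Active Acausal Tension: A Threshold without a Singularity}

\subsection{The Critical Time}

\begin{definition}[Tension and Persistent Deficit]
The Active Acausal Tension is
\[
\AAT(t)=\int_0^t\|X^\perp(\tau)\|_g^2\,d\tau,
\]
where the integral is understood to exist and be finite. The deficit is
\emph{persistent} if there is an $\epsilon>0$ such that, in the absence of a
break, $\|X^\perp(t)\|_g\ge\epsilon$ for all $t$.
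\end{definition}

In \cite[Definition 4]{GSB}, $K_{\max}\in(0,\infty)$ is the supremum of the
sectional curvature of $\M$ over vertical planes. The Fisher metric has
constant sectional curvature $1/4$ \cite{Friedrich}, which gives $\Tc=4\pi^2$.
None of our arguments depends on this value, so from now on $\Tc$ is any
positive number.

\begin{lemma}[Finite Critical Time]\label{lem:time}
If the deficit is persistent, there is exactly one $T^*$ with $\AAT(T^*)=\Tc$.
It satisfies $0<T^*\le\Tc/\epsilon^2$ and $X^\perp(T^*)\ne0$.
\end{lemma}

\begin{proof}
The tension is continuous, starts at $0$, and grows by at least
$\epsilon^2\ell$ on each interval of length $\ell$. Apply the intermediate
value theorem. Finally, $\|X^\perp(T^*)\|_g\ge\epsilon$.
\end{proof}

\subsection{A Counterexample to Structural Collapse}

Theorem 7 of \cite{GSB} asserts that $\det G_f(t)\to0$ as $t\to T^*$ and that
horizontal learning cannot continue smoothly past $T^*$. Both conclusions fail
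for a Gaussian location model.

\begin{theorem}[Unbounded Tension with a Constant Fisher Matrix]
\label{thm:counter}
There is a system with persistent deficit that follows the horizontal learning
rule $\partial_t\ln f_t=X^H(t)$ smoothly for all $t\ge0$ and satisfies
\[
\AAT(t)=t/2,\qquad G_f(t)=[1].
\]
\end{theorem}

\begin{proof}
Take $\Omega=\R$, $d=1$ and $s_1(x)=-x$. Smooth one observation $a$ with a
Gaussian kernel of variance $1/2$, so that $p_t(x)=\pi^{-1/2}e^{-(x-a)^2}$. Let
$f_t$ be the $N(m_t,1)$ density, where $\dot m_t=2(a-m_t)$, and write
$z=x-m_t$. The centered score is $-z$, which is the Stein score
$\partial_x\ln f_t$. Polynomials of degree at most two belong to $L^\Phi(f_t)$,
and \eqref{eq:chart} holds with $u_t=(m_t-m_T)(x-m_T)$.

Up to a constant, $\ln(p_t/f_t)$ equals $-(z+m_t-a)^2+z^2/2$. Centering gives
\[
\Xe(t)=2(a-m_t)z+\tfrac12(1-z^2).
\]
Under $f_t$ the variable $z$ is standard normal, so $\E[z(1-z^2)]=0$ and
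$\E[(1-z^2)^2]=2$. Therefore
\[
X^H(t)=2(a-m_t)z,\qquad X^\perp(t)=\tfrac12(1-z^2),\qquad
\|X^\perp(t)\|_g^2=\tfrac12.
\]
Finally, $\partial_t\ln f_t=\dot m_tz=X^H(t)$ and $G_f(t)=[\Var z]=[1]$.
\end{proof}

The same deficit and the same Fisher matrix result if $a$ is replaced by a
fresh observation at each integer time.

\begin{remark}[The Vertical Metric Is Constant Too]
Let $q_\theta$, $\theta\in\R^k$, be a smooth family of mean-zero densities with
$q_0=N(0,1)$ and non-singular Fisher matrix $I$ at $\theta=0$. In the model
$q_\theta(x-m)$ the coordinates $\theta$ are vertical, because they do not
change $\E s_1$. Translation invariance gives $g_V=I$ along the whole path
above. For example, $q_\theta=N(0,e^{2\theta})$ gives $g_V=[2]$.
\end{remark}

\begin{insight}[Why the Collapse Argument Fails]
The example is typical. If $1,s_1,\dots,s_d$ are linearly independent, then
$c^{\mathsf T}G_f(T)c=\Var_{f_T}(\sum_ic_is_i)>0$ for all $c\ne0$, since
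$f_T>0$. Lemma~\ref{lem:cont} then gives $\det G_f(t)\to\det G_f(T)>0$ at every
time $T$ of every continuous path in $\M$.

Two steps in \cite{GSB} account for the discrepancy. First, the tension is
treated as measuring progress along a vertical geodesic, whereas the learner
above has no vertical velocity. Second, Lemma 6 there infers $\det G_f\to0$
from $\det g=\det G_f\det g_V$, $\det g_V\to0$ and an upper bound on $g$. The
matrices $g=\operatorname{diag}(1,\eta)$ with $\eta\downarrow0$ show that this
inference is invalid.
\end{insight}

\section{Gauge Symmetry Breaking and the G-Entropy Jump}

\subsection{Definitions of the Break and of the Entropy}

The next definition collects Definitions 6 and 7 of \cite{GSB}, with the axis
specified in Theorem 8 there.

\begin{definition}[GSB and Structural G-Entropy]
Let $T>0$ and $X^\perp(T)\ne0$. A \emph{Gauge Symmetry Break at $T$} appends
the fixed function
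\[
s_\mu=X^\perp(T)/\|X^\perp(T)\|_g
\]
to the list of scores. Let $\tilde G_f(t)$ be the covariance matrix of
$(s_1,\dots,s_d,s_\mu)$ under $f_t$. The \emph{Structural G-Entropy} is
$H_f(t)=\tr G_f(t)$ for $t<T$ and $H_f(t)=\tr\tilde G_f(t)$ for $t>T$.
\end{definition}

After the break, the model may follow any continuous continuation of its path.

\subsection{The Crystallization and Jump Theorem}

\begin{theorem}[Crystallization, Block Decomposition and Unit Jump]
\label{thm:main}
Let a GSB take place at any time $T>0$ with $X^\perp(T)\ne0$. In particular,
for a persistent deficit, $T$ may be the critical time $T^*$. Then:
\begin{enumerate}
\item[(i)] $s_\mu$ is a centered unit tangent vector orthogonal to $\Hor_T$. It
is the only such vector $e$ for which $\Xe(T)\in\Hor_T+c\,e$ with some $c>0$.
The new horizontal and vertical spaces are $\Hor_T\oplus\spn\{s_\mu\}$ and
$\Ver_T\ominus\spn\{s_\mu\}$.
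\item[(ii)] $\displaystyle
\tilde G_f(T)=\begin{pmatrix}G_f(T)&0\\0&1\end{pmatrix}$.
\item[(iii)] Both one-sided limits of $H_f$ at $T$ exist, and
$\displaystyle\lim_{t\downarrow T}H_f(t)-\lim_{t\uparrow T}H_f(t)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:time} shows that $T=T^*$ is allowed.

(i) The function $s_\mu$ is the normalization of a non-zero element of
$\Ver_T$. So it is tangent, centered, of unit norm and orthogonal to $\Hor_T$.
If $e$ and $c$ are as stated, uniqueness of the orthogonal decomposition gives
$c\,e=X^\perp(T)$, and hence $e=s_\mu$. A tangent vector is orthogonal to the
enlarged horizontal space exactly when it lies in $\Ver_T$ and is orthogonal to
$s_\mu$.

(ii) By (i), $\Cov_{f_T}(s_i,s_\mu)=0$ for $i\le d$, and $\Var_{f_T}(s_\mu)=1$.

(iii) By Lemma~\ref{lem:cont}, the left limit is $\tr G_f(T)$ and the right
limit is $\tr\tilde G_f(T)$. By (ii), they differ by $1$.
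\end{proof}

\begin{remark}[Comparison of Hypotheses]
For $T=T^*$, parts (i), (ii) and (iii) give the properties of the break stated
in Theorems 8, 9 and 10 of \cite{GSB}. The proof allows $G_f(T)$ to be
singular. The identities in (i) and (ii) need only square integrability under
the single law $f_T$. Continuity of the path is used only to equate the
one-sided limits with the two traces at $f_T$. If these are equated by
convention, as in \cite{GSB}, Lemma~\ref{lem:cont} can be dropped as well.
\end{remark}

\begin{insight}[The Value $1$ Is a Normalization]
Appending $\lambda s_\mu$ with $\lambda\ne0$ produces the same horizontal space
and a jump of $\lambda^2$. Appending any function in $L^\Phi(f_T)$ of variance
one produces a jump of $1$, even if it is unrelated to the data. The size of
the jump therefore does not certify a discovery. The data determine the
\emph{direction} of $s_\mu$.
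\end{insight}

\subsection{A Condition That Forces the Break}

By Theorem~\ref{thm:counter}, a system can pass $\Tc$ without any break. If it
is \emph{required} not to pass $\Tc$, the break becomes necessary. This
requirement is an extra hypothesis and does not follow from the geometry.

\begin{theorem}[Forced Crystallization under a Tension Cap]\label{thm:forced}
Let the deficit be persistent, put $f=f_{T^*}$, and form $s_\mu$ at $T^*$.
Suppose that at $T^*$ the system appends a finite, possibly empty, list of
fixed scores from $L^\Phi(f)$. Afterwards the tension continues to accumulate,
with the deficit computed from the enlarged list. Let $S$ be the span of the
constants and all the scores, old and new, and let $J=[T^*,T^*+\delta]$ for a
small $\delta>0$.
\begin{enumerate}
\item[(a)] If $\AAT\le\Tc$ on $J$ and $\Xe(t)\to\Xe(T^*)$ in $L^2(f)$ as
$t\downarrow T^*$, then $s_\mu\in S$. Thus at least one score must be appended.
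If only one is, the new horizontal space at $f$ is
$\Hor_{T^*}\oplus\spn\{s_\mu\}$.
\item[(b)] Conversely, suppose that $s_\mu\in S$, that $p_t$ is constant on
$J$, and that the model moves horizontally, in the sense that
$\ln(f_t/f)\in S$ on $J$. Then $\AAT=\Tc$ on $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
For small $\delta$, all the scores have finite variance on $J$ by
Lemma~\ref{lem:cont}. The enlarged horizontal space at time $t$ consists of the
$f_t$-centered elements of $S$. So the new deficit vanishes exactly when
$\Xe(t)\in S$. Also, $\Xe(T^*)\in S$ exactly when $s_\mu\in S$, because the old
lift $X^H(T^*)$ lies in $S$.

(a) Since $\AAT(T^*)=\Tc$, the cap makes the new deficit vanish almost
everywhere on $J$. Hence $\Xe(t_n)\in S$ along some sequence
$t_n\downarrow T^*$. The space $S$ is finite-dimensional and therefore closed
in $L^2(f)$. It follows that $\Xe(T^*)\in S$, and so $s_\mu\in S$. Since
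$s_\mu$ is centered and lies outside $\Hor_{T^*}$, the remaining claims follow
by counting dimensions.

(b) On $J$, the difference $\Xe(t)-\Xe(T^*)$ equals $-\ln(f_t/f)$ plus a
constant, so it lies in $S$. Thus $\Xe(t)\in S$, and the new deficit vanishes.
\end{proof}

\begin{example}[The Gaussian Learner Acquires a Variance Parameter]
In Theorem~\ref{thm:counter} the critical time is $T^*=2\Tc$. A break at that
time appends
\[
s_\mu(x)=\frac{1-(x-m_{T^*})^2}{\sqrt2}.
\]
The Fisher matrix changes from $[1]$ to the $2\times2$ identity, and the
G-entropy jumps from $1$ to $2$. The space $S$ consists of the polynomials of
degree at most two. The tension therefore stops growing for as long as the
model remains Gaussian.
\end{example}

\section{Future Directions: Deriving the Trigger}

The new axis and the unit jump follow from orthogonal projection. The
assumptions of \cite{GSB} do not determine when a break must occur, and
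Theorem~\ref{thm:forced} supplies that time only by imposing a cap.

\begin{openquestion}[A Statistical Origin for the Threshold]
Can a cap on the tension be derived from a statistical objective, such as
prediction risk with a cost for each added score? If so, how does it depend on
the sample size?
\end{openquestion}

\begin{thebibliography}{9}

\bibitem{BHL}
D.~Brigo, B.~Hanzon and F.~Le Gland,
Approximate nonlinear filtering by projection on exponential manifolds of
densities, \emph{Bernoulli} 5 (1999), 495--534.

\bibitem{SMG}
B.~Cheng, Y.-S.~Niu, H.~Tong and S.-T.~Yau,
Statistically Meaningful Geometry (SMG) Beyond the Euclidean Paradigm, with
Application to Generative AI, arXiv:2607.03329 (2026).

\bibitem{GSB}
B.~Cheng, Y.-S.~Niu, H.~Tong and S.-T.~Yau,
Statistically Meaningful Geometry and Gauge Symmetry Breaking: A Geometric
Foundation for Scientific Discovery and Intelligence Emergence,
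arXiv:2607.05436 (2026).

\bibitem{Filter}
B.~Cheng, Y.-S.~Niu, H.~Tong and S.-T.~Yau,
The SMG-Yau-Yau Filter and Lossless Data Assimilation: Resolving Infinite Lie
Algebras via Statistical Fiber Theory, arXiv:2609.28062 (2026).

\bibitem{CT}
B.~Cheng and H.~Tong,
An approach to Fisher-Rao metric for infinite dimensional non-parametric
information geometry, arXiv:2512.21451 (2025).

\bibitem{DDL}
S.~Della Pietra, V.~Della Pietra and J.~Lafferty,
Inducing features of random fields,
\emph{IEEE Trans. Pattern Anal. Mach. Intell.} 19 (1997), 380--393.

\bibitem{Friedrich}
T.~Friedrich,
Die Fisher-Information und symplektische Strukturen,
\emph{Math. Nachr.} 153 (1991), 273--296.

\bibitem{PS}
G.~Pistone and C.~Sempi,
An infinite-dimensional geometric structure on the space of all the probability
measures equivalent to a given one,
\emph{Ann. Statist.} 23 (1995), 1543--1561.

\end{thebibliography}
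\end{document}
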